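\documentclass[runningheads,a4paper]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\cW}{{\cal W}}
\newcommand{\cP}{{\cal P}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Social Influence with Few Agents: Asymptotically Optimal Unweighted Representations of Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Molinero, Riquelme and Serna proved that every simple game is an unweighted influence game on a directed graph. We determine asymptotically how many agents this takes. Let $B=\binom{n}{\lfloor n/2\rfloor}$. We show that every simple game with $n$ players has such a representation with $(1+o(1))\sqrt B$ agents, and that it can be computed in polynomial time from the list of winning or of minimal winning coalitions. The bound is optimal, including its leading constant, for almost all simple games. For acyclic influence graphs the answer is $(1+o(1))\sqrt{2B}$.

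\medskip\noindent{\bf Keywords:} Simple games, Influence games, Linear threshold model, Monotone circuits
\end{abstract}

\section{Introduction}

A rule for taking a collective yes/no decision is modeled by a {\em simple game}, which specifies the coalitions that can pass a proposal. Since coalitions are exponentially many, two questions arise about any language for describing such rules: which games it can express, and how large the descriptions have to be. For example, every simple game with $n$ players is an intersection of at most
$$B=\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{\frac{2}{\pi n}}\;2^n$$
weighted games \cite{TZ99}, and at least $B/n$ of them are sometimes needed \cite{OKM16}. Other forms of representation are compared in \cite{MRS15}.

Molinero, Riquelme and Serna \cite{MRS12} proposed a language based on social networks. In an {\em influence game} the players are some of the agents of a network, and a coalition wins when it activates enough agents in the linear threshold model. Their main theorem says that unweighted networks express all simple games, and that a representation can be found in polynomial time from the winning or the minimal winning coalitions. Their construction spends up to $n$ agents on each minimal winning coalition, which gives the bound $O(nB)$. They also show, by a counting argument credited to Kurz, that polynomially many agents do not always suffice.

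A better bound follows from the methods used for Boolean circuits with unbounded fan-in, where $\Theta(2^{n/2})$ gates are necessary and sufficient for arbitrary functions \cite{Dan96}. The asymptotic value is $2\cdot2^{n/2}$ for conjunctions and disjunctions over literals \cite{Ser18}, and $\sqrt2\cdot2^{n/2}$ when negations are free everywhere, a result that goes back to Nechiporuk (see \cite{Ser20}). These circuits use negations, which influence cannot simulate. Nevertheless, their basic device of splitting the variables in two halves has a monotone version (Lemma~\ref{lem:split}), which gives $O(2^{n/2})$ agents. We know of no better bound obtainable from earlier work. Monotonicity is known to save a factor of order $\sqrt n$ for circuits with binary gates, by work of Ugolnikov, Pippenger, Andreev and others (see \cite{Pip78,Kor03}), but those circuits have on the order of $B/n$ gates.

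Our main result (Theorem~\ref{the:main}) is that $(1+o(1))\sqrt B$ agents represent any simple game on an unweighted directed graph. The construction still takes deterministic polynomial time from the winning or the minimal winning coalitions. A more careful version of the count in \cite{MRS12} shows that almost all games need that many agents (Theorem~\ref{the:lower}). We also solve the problem for acyclic graphs. It follows that, for almost all games, feedback saves a factor asymptotic to $\sqrt2$. Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
 & Directed graphs & Acyclic directed graphs\\\hline
Every game, by \cite{MRS12} & $O(nB)$ & $O(nB)$\\
Every game, by splitting & $O(n^{1/4}\sqrt B)$ & $O(n^{1/4}\sqrt B)$\\
{\bf Every game, Theorem~\ref{the:main}} & $(1+o(1))\sqrt B$ & $(1+o(1))\sqrt{2B}$\\
{\bf Almost every game, Theorem~\ref{the:lower}} & more than $\sqrt B-n$ & more than $\sqrt{2B}-2n$\\\hline
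\end{tabular}
\caption{Number of agents in unweighted influence games representing a simple game with $n$ players. New results are in bold face.\label{tab:results}}
\end{table}

To reach the counting bound, almost every ordered pair of agents must store one bit about the game. The difficulty is that a coalition triggers every look-up that any of its subsets would trigger, and simultaneous look-ups interfere. We control this with a {\em sieve} (Section~\ref{sec:sep}), which separates winning from losing coalitions by a sequence of tables. One of these tables holds almost all the information. In Section~\ref{sec:share} we show how tables used by different coalitions can be stored on the same agents. Section~\ref{sec:expr} combines the two parts.

Several ingredients are borrowed. Reasoning about a pair formed by a winning and a losing coalition is the viewpoint of Karchmer and Wigderson \cite{KW90}. Alternating hash filters come from \cite{Blo70,CKRT04}. Locating the boundary of a monotone function from a small amount of information is in the spirit of Kleitman's work on Dedekind's problem \cite{Kle69}. Our selectors play the role of Berkowitz's pseudo-complements \cite{Ber82}. We also use universal graphs \cite{Val76}, symmetric chains \cite{GK76} and superimposed codes \cite{KS64}.

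\section{Definitions and Preliminaries}

Logarithms are in base two, $\cP(U)$ is the power set of $U$, and $[\cdot]$ is the truth value of a condition. The notation $\tO$ hides a constant power of $\log n$.

\begin{definition}
A {\em simple game} is a pair $(N,\cW)$, where $N$ is a set of $n$ players and $\cW\subseteq\cP(N)$ is closed under taking supersets. Coalitions in $\cW$ are {\em winning} and the others are {\em losing}. The minimal members of $\cW$ form the family $\cW^m$.
\end{definition}

\begin{definition}[\cite{MRS12}]
An {\em unweighted influence game} $(G,f,q,N)$ consists of a directed graph $G=(V,E)$ without loops or parallel arcs, whose vertices are the {\em agents}, nonnegative integer labels $f(v)$, an integer quota $0\le q\le|V|+1$, and a set of players $N\subseteq V$. For $U\subseteq N$, let $F(U)$ be the smallest superset of $U$ that contains every agent $v$ with at least $f(v)$ in-neighbors in it. The coalition $U$ wins if and only if $|F(U)|\ge q$.
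\end{definition}

A {\em network} is a labeled graph as above with some {\em inputs}, which are agents with label 1 and no incoming arcs. Whether an agent ends up active, or {\em on}, is a monotone Boolean function of the inputs, which we call a {\em signal}. A single agent computes a disjunction of any fan-in (label 1) or a conjunction (label equal to its in-degree). The constants are the empty cases. We call these agents {\em gates}, and a {\em circuit} is an acyclic network of gates. Networks compose like functions, as long as no arc returns from a later network to an earlier one. A signal {\em separates} ${\cal U}$ from ${\cal Z}$ if it is on for all coalitions in ${\cal U}$ and off for all those in ${\cal Z}$.

We start with the splitting argument mentioned in the introduction.

\begin{lemma}\label{lem:split}
Any $t\ge1$ monotone functions of the same $d$ variables can be computed by a circuit with $O(t+\sqrt{t2^d})$ gates.
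\end{lemma}

\begin{proof}
Split the variables into $U$ and $U'$, where $2^{|U|}$ is the largest power of two not exceeding $\min(2^d,\sqrt{t2^d})$. For a monotone $g$ we have
$$g(v)=\bigvee_{b\subseteq U'}\Big([b\subseteq v]\wedge\bigvee_{a\subseteq U,\ g(a\cup b)=1}[a\subseteq v]\Big).$$
The gates $[a\subseteq v]$ are common to all the functions, so $2^{|U|}+2t2^{|U'|}+t$ gates suffice. \qed
\end{proof}

We need two known constructions.

\begin{lemma}[Valiant \cite{Val76}]\label{lem:val}
For every $s$ there is an acyclic digraph with $O(s\log s)$ vertices, in- and out-degrees at most two, and distinguished vertices $p_1,\dots,p_s$, with the following property. For any digraph on $\{1,\dots,s\}$ with in- and out-degrees at most two whose arcs $(i,j)$ all satisfy $i<j$, there are pairwise arc-disjoint paths from $p_i$ to $p_j$, one for each arc $(i,j)$. The graph and the paths can be found in polynomial time.
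\end{lemma}

The second is the bracketing of Greene and Kleitman \cite{GK76}. Order a $k$-element set $Y$ and write $b\subseteq Y$ as a word, with a closing bracket for each member and an opening bracket for each non-member. The sets with the same matched pairs form a {\em symmetric chain}: a chain with exactly one set of each size $i,i+1,\dots,k-i$, for some $i$. We call the resulting partition of $\cP(Y)$ into $\binom{k}{\lfloor k/2\rfloor}$ chains a {\em standard partition}. Two sets are {\em neighbors} if they differ in one element, and $b$ is {\em balanced} if $k/3\le|b|\le2k/3$.

\begin{lemma}\label{lem:chains}
In a standard partition, the chains through two neighbors differ in size by at most 2. If the order of $Y$ is uniformly random, a balanced set and a given neighbor of it lie on the same chain with probability at most $3/k$.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the excess of closing over opening brackets in the first $i$ positions. The chain has $1+2\max_{0\le i\le k}\sigma_i-\sigma_k$ members, one more than the number of unmatched brackets. Adding an element raises $\sigma_k$ by 2, and raises the maximum by an amount between 0 and 2. For the second claim, at most one lower neighbor of $b$ is on its chain, and by symmetry all $|b|$ of them are equally likely to be. The same holds for the $k-|b|$ upper neighbors. \qed
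\end{proof}

From now on $n$ is sufficiently large and all hidden constants are absolute. Let $m$ be the least integer that is at least $\log^3n$ and has the parity of $n$, and put
$$k=\frac{n-m}{2},\quad B_0=\binom{2k}{k},\quad r=\lceil2\log n\rceil,\quad K=\lceil n^{0.7}\rceil,\quad L=n^r,\quad \Delta=\frac{4^k}{n^3},\quad \Lambda=2^{k+\lceil m/10\rceil}.$$
By Stirling's formula,
\begin{equation}\label{eq:par}
B_0=\Theta(4^k/\sqrt n),\qquad 2^mB_0=(1+O(m/n))B,\qquad \Lambda=O(n^{1/4}2^{-2m/5}\sqrt B).
\end{equation}
A quantity is {\em moderate} if it is at most $2^{k+O(\log^2n)}$. Moderate quantities are $o(\Lambda/n)$.

\section{Sharing Agents}\label{sec:share}

In this section we merge many computations into one network, on the understanding that only one of them is needed at a time. The cost depends on the following measure.

\begin{definition}
An {\em {\sc Or}-table} with $a$ inputs and $b$ outputs is a map in which each output is the disjunction of some of the inputs. {\em {\sc And}-tables} are defined likewise. The {\em area} of the table is $ab$.

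A {\em program} is an acyclic composition of constants, a moderate number of binary conjunctions and disjunctions, and $O(\log n)$ tables, each with moderately many inputs and outputs. It reads the players and has one output. Its {\em area} is the total area of its tables. An {\em extended program} has one further {\sc Or}-table of this kind, its {\em main table}, whose area is counted separately.
\end{definition}

We first store tables of a fixed size. In part (b) each agent serves as an input of some tables and as an output of others, so that almost all ordered pairs of agents carry information.

\begin{lemma}\label{lem:store}
Consider $t\ge1$ tables of the same kind, each with $\Lambda$ inputs and $\Lambda$ outputs. There are networks with $\Lambda$ data inputs, one control input per table, and $\Lambda$ outputs, as follows.
\begin{itemize}
\item[(a)] A circuit with $O(\sqrt t\,\Lambda)$ gates that acts as a given table whenever its control is the only one on.
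\item[(b)] For {\sc Or}-tables with $t\Lambda^2=O(B)$, a network with at most $\sqrt t\,\Lambda+O(\sqrt B/n)$ {\em core} agents and $O(\sqrt B/n)$ other agents. If no control is on, no core agent is active. If exactly one control is on, each output is at least the corresponding output of its table. If moreover at most $L$ data inputs are on, then the outputs are those of the table, and fewer than $2\Lambda$ core agents are active.
\end{itemize}
The network in (b) can be made acyclic if $\sqrt t$ is replaced by $\sqrt{2t}$.
\end{lemma}

\begin{proof}
(a) Let $g=\lceil\sqrt t\,\rceil$ and give each table its own pair $(i,j)\in\{1,\dots,g\}^2$. We call $i$ its {\em source} and $j$ its {\em target}. For {\sc Or}-tables, let $u_{i,p}$ be on when data input $p$ and some control with source $i$ are on. Let $v_{j,p'}$ be the disjunction of all $u_{i,p}$ such that output $p'$ of the table $(i,j)$ reads input $p$. Output $p'$ of the circuit is on when, for some $j$, both $v_{j,p'}$ and a control with target $j$ are on. For {\sc And}-tables, let $u_{i,p}$ be on when data input $p$ or some control with source other than $i$ is on, and make $v_{j,p'}$ a conjunction. In both cases we use $O(g\Lambda)$ gates.

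(b) Let $g$ be the least multiple of $n$ with $g^2(1-1/n)\ge t$. The core consists of $g$ {\em banks} of $\Lambda$ agents, and $(i,p)$ denotes agent $p$ of bank $i$. By (\ref{eq:par}),
$$g\Lambda\le(1+1/n)\sqrt t\,\Lambda+n\Lambda=\sqrt t\,\Lambda+O(\sqrt B/n).$$
Divide the banks equally among $n$ colors. Give each table its own ordered pair of banks of different colors, a source $i$ and a target $j$. Draw an arc from $(i,p)$ to $(j,p')$ when output $p'$ of that table reads input $p$. There are no other arcs inside the core.

To address the core we use the code of \cite{KS64}. Take a prime $\ell$ with $nL<\ell\le2nL$. Assign to the data inputs $p$ distinct polynomials of degree less than $n$ over $\mathbb F_\ell$, with graphs $\Omega_p\subseteq\mathbb F_\ell^2$. Two graphs share fewer than $n$ of their $\ell$ points, so none is covered by $L$ others. Also name each bank by two coordinates in $\{1,\dots,\lceil\sqrt g\,\rceil\}$.

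Each color has a {\em write} signal for every point of $\mathbb F_\ell^2$. It also has a write signal and a {\em read} signal for every value of the first coordinate, and likewise for the second. The control of the table $(i,j)$ switches on:
\begin{itemize}
\item in the color of $i$, the write signals of the two coordinates of $i$, and those of the points of $\Omega_p$ for every active data input $p$;
\item in the color of $j$, the read signals of the two coordinates of $j$.
\end{itemize}
Each of these signals takes $O(1)$ gates.

Put $M=2\Lambda$, and give all core agents the label $\theta=(\ell+2)M$. Agent $(i,p)$ is connected only to signals of its own color. It receives weight $M$ from each of the $\ell+2$ write signals of $\Omega_p$ and of the coordinates of $i$. It receives weights $M$ and $\theta-M-1$ from the two read signals of the coordinates of $i$. To realize the weights, we make $\theta$ copies of each signal and draw arcs from as many copies as needed. Output $p'$ is on when, for some color, a control with target of that color is on and some agent $(j,p')$ of that color is active. This takes $O(n\Lambda)$ gates. Since $g\Lambda=O(\sqrt B)$, the number of agents outside the core is
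$$O(n\ell^2\sqrt g\,\Lambda)\le2^{O(\log^2n)}\big(\Lambda\sqrt B\big)^{1/2}\le 2^{O(\log^2n)-m/5}\sqrt B=O(\sqrt B/n).$$

With no control on, the core receives nothing and stays inactive. Suppose that only the control of the table $(i,j)$ is on. Each agent $(i,p)$ with $p$ active receives $\theta$ from outside the core, and each agent of bank $j$ receives $\theta-1$. Let $I$ consist of those agents $(i,p)$ and of the agents $(j,p')$ for which output $p'$ of the table is on. All of $I$ becomes active, which gives the inequality for the outputs.

Now let at most $L$ data inputs be on. Then every core agent outside $I$ and outside bank $j$ receives at most $\theta-M$ from outside the core. It receives at most $|I|\le L+\Lambda<M$ from $I$. An agent of bank $j$ that is not in $I$ has no in-neighbor in $I$. Hence the active part of the core is exactly $I$, and the outputs are correct.

For an acyclic network, order the colors and use only pairs whose source has the smaller color. There are $g^2(1-1/n)/2$ such pairs, and we choose $g$ accordingly. \qed
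\end{proof}

\begin{lemma}\label{lem:share}
Consider at most $2^{2m}$ programs of total area $A$.
\begin{itemize}
\item[(a)] There is a circuit with $\tO(\sqrt A)+O(\sqrt B/n)$ gates, whose inputs are the players and one control per program, with the following behavior. Its output is off if no control is on. If exactly one control is on, it agrees with the corresponding program.
\item[(b)] Suppose that the programs are extended, with main tables of total area $A^*=O(B)$. Then there is a network with the same inputs, at most $\sqrt{A^*}+O(\sqrt B/n)$ core agents, and $\tO(\sqrt A)+O(\sqrt B/n)$ other agents. If no control is on, the output and the core are off. If exactly one control is on, and the corresponding program switches on at most $L$ inputs of its main table, then the output agrees with that program and fewer than $2\Lambda$ core agents are active. The network can be made acyclic if $\sqrt{A^*}$ is replaced by $\sqrt{2A^*}$.
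\end{itemize}
In both cases the output is on whenever some program has its control on and outputs 1.
\end{lemma}

\begin{proof}
Replace tables of area zero by constants, order the tables of each program topologically, and insert dummy tables of area 1. In this way all programs take the form $C_0,T_1,C_1,\dots,T_d,C_d$, with the same $d=O(\log n)$, the same kind of table in each position, and the main table, if any, in the same position. Here $C_i$ is a circuit of binary gates and constants. It reads the players and the outputs of $T_1,\dots,T_i$, and produces the inputs of $T_{i+1}$ or the final output.

Fix a position, and let its tables have total area $A'$. Pad each number of inputs or outputs to the next value of the form $\lfloor(1+1/n)^i\rfloor$. This leaves $O(n^4)$ shapes. A table with $\Lambda$ inputs and outputs, which we call a {\em tile}, holds $\lfloor\Lambda/a\rfloor\lfloor\Lambda/b\rfloor$ tables of shape $a\times b$, one for each pair formed by a group of $a$ inputs and a group of $b$ outputs. To use one of them, we set the other inputs to 0 in an {\sc Or}-tile, or to 1 in an {\sc And}-tile, and ignore the other outputs. We have $a,b\le\Lambda/n$, and only one tile of each shape need be incomplete. So the number $t$ of tiles satisfies
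$$\sqrt t\,\Lambda\le(1+O(1/n))\sqrt{A'}+O(n^2\Lambda).$$
The last term also absorbs the contribution of the dummy tables. Store the tiles by Lemma~\ref{lem:store}, using part (b) in the main position and part (a) elsewhere. The control of a tile is the disjunction of the controls of the programs that use it.

It remains to merge the circuits $C_i$ for each fixed $i$. They now read and feed whole tiles, so they have the same inputs and outputs. After inserting copy nodes to reduce fan-out to two, and padding, they all have the same number $O(\Lambda\log n)$ of nodes. Order the nodes topologically, with inputs first and outputs last, and embed every circuit in the graph of Lemma~\ref{lem:val}. Under each embedding, the value on an arc is a monotone function of at most three signals: those on the arcs entering its tail, and the input placed at its tail, if any. The same holds for each output. We compute this value as $\bigvee_\psi(\psi\wedge c_\psi)$, where $\psi$ ranges over the monotone functions of those signals and $c_\psi$ is the disjunction of the controls of the programs that require $\psi$ there. This takes $O(1)$ gates per arc, and $\tO(n\Lambda)$ gates in all.

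The size bounds follow from (\ref{eq:par}), and the stated behavior follows by induction on the position. If only one control is on, the same induction shows that the output is always at least that of its program. The last assertion then follows from monotonicity in the controls. \qed
\end{proof}

\section{Separating Coalitions}\label{sec:sep}

We now construct programs of small area. Throughout this section we fix an arbitrary simple game on $X\cup Y$, where $X$ and $Y$ are disjoint sets of $k$ players. We view the coalition $x\cup y$, with $x\subseteq X$ and $y\subseteq Y$, as the {\em cell} $(x,y)$ in {\em row} $x$ and {\em column} $y$. A {\em $Y$-edge} joins two cells that differ in one player of $Y$, and $X$-edges are defined likewise. All the definitions and results of the section can also be used with $X$ and $Y$ exchanged.

A {\em boundary edge} joins a losing cell to a winning one. Counting the edges below and above each winning coalition, the number of boundary edges is
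\begin{equation}\label{eq:boundary}
\sum_{u\text{ winning}}\big(|u|-(2k-|u|)\big)\le\sum_{i>k}(2i-2k)\binom{2k}{i}=kB_0.
\end{equation}

\subsection{Sieves}

\begin{definition}
Let $P$ be a set of winning cells and $Q$ a set of losing cells. A {\em stage} is given by a list ${\cal R}$ of sets of rows and a list ${\cal S}$ of sets of columns, where the number of sets and the sum of their sizes are moderate. Its {\em blocks} are the products $R\times S$ with $R\in{\cal R}$ and $S\in{\cal S}$, and its {\em area} is $|{\cal R}|\,|{\cal S}|$. A {\em $P$-stage} deletes from $P$ all cells lying in a block disjoint from $Q$. A {\em $Q$-stage} deletes from $Q$ all cells lying in a block disjoint from $P$. A {\em sieve} is a sequence of $O(\log n)$ stages, and its area is the sum of their areas.
\end{definition}

If a sieve is applied to subsets of $P$ and $Q$, it leaves subsets of what it would have left of $P$ and $Q$. The next lemma turns sieves into programs. The idea is to compare a winning cell $(a,b)$ with a losing cell $(x,y)$ through the single cell $(x,b)$.

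\begin{lemma}\label{lem:sieve}
Let ${\cal U}$ be a set of winning cells and ${\cal Z}$ a set of losing cells, and put
\begin{align*}
P&=\{(x,b)\mid\text{there are }(a,b)\in{\cal U}\text{ and }(x,y)\in{\cal Z}\text{ with }a\subseteq x\},\\
Q&=\{(x,b)\mid\text{there are }(a,b)\in{\cal U}\text{ and }(x,y)\in{\cal Z}\text{ with }b\subseteq y\}.
\end{align*}
If a sieve empties $P$ or $Q$, then some program separates ${\cal U}$ from ${\cal Z}$, with one table for each stage, of the same area. A $P$-stage gives an {\sc Or}-table with one input for each $S\in{\cal S}$. On a coalition $(x,y)\in{\cal Z}$, that input is on only if $S$ contains some $b\subseteq y$ such that $(x,b)$ is still in $Q$ at that stage.
\end{lemma}

\begin{proof}
By monotonicity, the cells of $P$ win and those of $Q$ lose. We maintain a signal $\alpha_b$ for each column and a signal $\beta_x$ for each row. They satisfy the following, for the current $P$ and $Q$.
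\begin{itemize}
\item[(U)] On $(a,b)\in{\cal U}$ we have $\alpha_b=1$, and $\beta_x=0$ implies $(x,b)\in P$.
\item[(Z)] On $(x,y)\in{\cal Z}$ we have $\beta_x=0$, and $\alpha_b=1$ implies $(x,b)\in Q$ and $b\subseteq y$.
\end{itemize}
Initially, on input $v$, we set $\alpha_b=[b\subseteq v]$ if $b$ is the column of a cell of ${\cal U}$, and $\alpha_b=0$ otherwise. We set $\beta_x=[v\cap X\not\subseteq x]$ if $x$ is the row of a cell of ${\cal Z}$, and $\beta_x=1$ otherwise. Both conditions hold.

In a $P$-stage we compute
$$\alpha_S=\bigvee_{b\in S}\alpha_b,\qquad\gamma_R=\bigvee_{S:\,(R\times S)\cap Q=\emptyset}\alpha_S,\qquad\beta_x\leftarrow\beta_x\vee\bigvee_{R\ni x}\gamma_R.$$
On $(a,b)\in{\cal U}$, if $(x,b)$ is deleted because of $R\times S$, then $\alpha_S$, $\gamma_R$ and the new $\beta_x$ are on. So (U) is preserved. On $(x,y)\in{\cal Z}$, if $\gamma_R=1$ for some $R\ni x$, then (Z) gives a cell of $Q$ in a block disjoint from $Q$, which is impossible. So (Z) is preserved.

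In a $Q$-stage we compute
$$\beta_R=\bigwedge_{x\in R}\beta_x,\qquad\gamma_S=\bigwedge_{R:\,(R\times S)\cap P=\emptyset}\beta_R,\qquad\alpha_b\leftarrow\alpha_b\wedge\bigwedge_{S\ni b}\gamma_S.$$
On $(x,y)\in{\cal Z}$, the deletion of $(x,b)$ switches $\alpha_b$ off. On $(a,b)\in{\cal U}$, if $\gamma_S=0$ for some $S\ni b$, then (U) gives a cell of $P$ in a block disjoint from $P$. So again both conditions are preserved.

In each case the middle formula is a table of the required area, and the other two take moderately many binary gates. If $Q$ becomes empty we output $\bigvee_b\alpha_b$. If $P$ becomes empty we output $\bigwedge_x\beta_x$. \qed
\end{proof}

\subsection{Hashing and Sampling}

Given a list ${\cal S}$ of sets of columns, a {\em strip} is a product $\{x\}\times S$ with $S\in{\cal S}$. Strips are counted with the multiplicity of $S$ in the list.

\begin{lemma}\label{lem:hash}
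Let ${\cal S}$ be a list of at most $2^k$ sets of moderate total size, and suppose that $\Sigma$ strips meet $P$. For any integer $1\le\lambda\le n$ there is a sieve of area $O(\lambda(\Sigma+\Delta))$, made of $Q$-stages, after which at most $2^{-\lambda}4^k$ cells of $Q$ lie in a strip disjoint from $P$. The same holds with $P$ and $Q$ exchanged.
\end{lemma}

\begin{proof}
For a row $x$, let $s(x)$ be the least power of two that is at least $2^k/n^3$ and at least the number of strips in that row that meet $P$. There are $O(\log n)$ possible values, and $\sum_xs(x)\le2(\Sigma+\Delta)$. We use one stage for each value $s$, in which ${\cal R}$ lists the singletons $\{x\}$ with $s(x)=s$.

Index ${\cal S}$ by distinct elements of the field with $2^{k+1}$ elements. Multiply the indices by a common uniformly random field element, and keep the first $\log(2s)$ bits. Two members of the list then get the same value with probability $1/(2s)$. For each of the $2s$ values, form the union of the sets with that value. In a row with $s(x)=s$, a strip disjoint from $P$ extends to a block disjoint from $P$ with probability at least $1/2$. Hence some multiplier deletes at least half of the remaining cells of $Q$ that lie in such strips. Choose $\lambda$ multipliers successively in this way, and use all $2s\lambda$ unions in the stage. The total area is $2\lambda\sum_xs(x)$. \qed
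\end{proof}

\begin{corollary}\label{cor:finish}
There is a sieve of area $O(\min(|P|,|Q|)\log n+n\Delta)$ that empties $P$ or $Q$.
\end{corollary}

\begin{proof}
Say $|P|\le|Q|$. Let ${\cal S}$ list all singletons, so that strips are cells, and recall that $P\cap Q=\emptyset$. Lemma~\ref{lem:hash} with $\lambda=\lceil3\log n\rceil$ leaves $|Q|\le\Delta$. A second application, with the roles exchanged and $\lambda=2k+1$, empties $P$. \qed
\end{proof}

Next we remove the cells far from the boundary. The {\em $Y$-shadow} of a losing cell $(x,b)$ is the set of columns $c\supseteq b$ such that $|c\setminus b|\le r$ and $(x,c)$ loses. For a winning cell it is the set of $c\subseteq b$ such that $|b\setminus c|\le r$ and $(x,c)$ wins. A cell $(x,b)$ is {\em $Y$-shallow} if $b$ is balanced and its $Y$-shadow has at most $K$ members. Since $2^r\ge n^2$, monotonicity gives
\begin{equation}\label{eq:near}
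\text{if $(x,y)$ loses, $b\subseteq y$, and the $Y$-shadow of $(x,b)$ has size less than $n^2$, then $|y\setminus b|<r$.}
\end{equation}

\begin{lemma}\label{lem:sample}
There are $O(B_0)$ $Y$-shallow cells. There is a $Q$-stage of area $O(n^{-0.1}B_0)$ after which all cells of $Q$ have $Y$-shadows of size less than $n^2$, and all but $O(\Delta)$ of them are $Y$-shallow. There is a $P$-stage that does the same for $P$.
\end{lemma}

\begin{proof}
A $Y$-shallow cell is on at least $k/3-K$ boundary edges, so the first claim follows from (\ref{eq:boundary}).

Let $t=\lceil n^{-0.6}2^k\rceil$. Consider the losing cells whose shadows have more than $K$ members, and pick $t$ columns greedily to hit these shadows. By averaging, each pick hits at least a fraction $K/2^k$ of those not yet hit. So at most $4^k\exp(-n^{0.1})$ remain. Pick $t$ more columns in the same way for the shadows of size at least $n^2$. None of those remains, because $4^k\exp(-n^{1.4})<1$.

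Let ${\cal R}$ list all singletons, and let ${\cal S}$ list the sets $S_c=\{b\subseteq c\mid|c\setminus b|\le r\}$ for the chosen columns $c$. Their total size is moderate and the area is $2t2^k=O(n^{-0.1}B_0)$. If $c$ is in the shadow of a losing cell $(x,b)$, then $\{x\}\times S_c$ contains that cell and no winning cell, so the cell is deleted. Finally, only $4^ke^{-\Omega(n)}$ cells have an unbalanced column. The $P$-stage is obtained by reversing the inclusions. \qed
\end{proof}

For a set ${\cal Y}$ of columns, let $\kappa({\cal Y})$ count the $Y$-shallow losing cells whose column is in ${\cal Y}$ but whose $Y$-shadow is not contained in ${\cal Y}$.

\begin{lemma}\label{lem:border}
There is a program of area $O(\kappa({\cal Y})\log n+n^{-0.1}B_0)$ that separates the winning cells with column in ${\cal Y}$ from the losing cells with column outside ${\cal Y}$.
\end{lemma}

\begin{proof}
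Form $P$ and $Q$ as in Lemma~\ref{lem:sieve}. By (\ref{eq:near}), every $Y$-shallow cell of $Q$ is counted by $\kappa({\cal Y})$. Thus Lemma~\ref{lem:sample} leaves $|Q|\le\kappa({\cal Y})+O(\Delta)$, and Corollary~\ref{cor:finish} completes the sieve. \qed
\end{proof}

\subsection{Chains}

Given standard partitions ${\cal C}$ of $\cP(X)$ and ${\cal D}$ of $\cP(Y)$, a {\em line} is a set $C\times\{y\}$ with $C\in{\cal C}$, or a set $\{x\}\times D$ with $D\in{\cal D}$. The main tables will spend one bit on each line that they use. For this to be enough, few lines should meet both $P$ and $Q$.

\begin{lemma}\label{lem:lines}
Let $P$ and $Q$ consist of all the winning and all the losing cells. There are standard partitions ${\cal C}$ and ${\cal D}$, and a sieve of area $\tO(n^{-0.1}B_0)$, after which:
\begin{itemize}
\item[(i)] all cells of $Q$ have $Y$-shadows of size less than $n^2$;
\item[(ii)] only $O(n^{-0.04}B_0)$ cells of $P$ lie on a line that meets $Q$.
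\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sample} to $P$ and to $Q$, for both $X$ and $Y$. This gives (i). Moreover, all but $O(\Delta)$ of the remaining cells are both $X$-shallow and $Y$-shallow; we call such cells {\em shallow}. We prove (ii) for the lines $\{x\}\times D$. Repeating the argument with $X$ and $Y$ exchanged handles the other lines, since further stages only delete cells.

\smallskip\noindent{\em Step 1: heights.} There are $O(KB_0)$ $X$-edges that join a shallow winning cell to a winning cell below it. By Lemma~\ref{lem:chains}, we can choose an auxiliary standard partition ${\cal C}'$ of $\cP(X)$ so that only $O(n^{-0.3}B_0)$ of these edges lie inside sets $C\times\{b\}$ with $C\in{\cal C}'$. Call a cell of $P$ {\em stray} if it is not the lowest winning cell of its set $C\times\{b\}$. There are then $O(n^{-0.3}B_0)$ stray cells.

Let $\eta_C(b)$ be the number of losing cells in $C\times\{b\}$. If $c$ is an upper neighbor of $b$, then $\eta_C(b)-\eta_C(c)$ is the number of boundary edges between $C\times\{b\}$ and $C\times\{c\}$. Call $(C,b,c)$ {\em steep} if this number exceeds $n^{0.15}$. By (\ref{eq:boundary}) there are $O(n^{0.85}B_0)$ steep triples.

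\smallskip\noindent{\em Step 2: stars.} A random {\em star} is a set of columns obtained by choosing a uniformly random {\em center} $c\subseteq Y$ and including each lower neighbor of $c$ independently with probability $1/(2K)$. Let ${\cal S}$ list $t=\lceil n^{-0.25}2^k\rceil$ independent stars. For given neighbors $b\subset c$, the expected number of stars with center $c$ that contain $b$ is $t2^{-k}/(2K)=O(n^{-0.95})$.

We bound the number $\Sigma$ of strips that meet $P$. Fix $C\in{\cal C}'$ and a star $S$ with center $c$. The row of a non-stray cell of $P$ in $C\times\{b\}$ is determined by $\eta_C(b)$. So the number of $x\in C$ for which $\{x\}\times S$ contains such a cell is at most the number of values of $\eta_C$ on $S$. This is at most $n^{0.15}+1$ plus the number of $b\in S$ for which $(C,b,c)$ is steep. Adding the strips through stray cells, the expectation of $\Sigma$ is at most
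$$t\,|{\cal C}'|\,(n^{0.15}+1)+O(n^{-0.95})\big(n^{0.85}B_0+k\,n^{-0.3}B_0\big)=O(n^{-0.1}B_0).$$

Call a losing cell $(x,b)$ {\em exposed} if $(x,c)$ is shallow and winning for at least $n^{0.96}$ upper neighbors $c$ of $b$. For each such $c$, at most $K$ lower neighbors of $c$ give a winning cell in row $x$. A star with center $c$ contains $b$ and avoids all of them with probability at least $1/(4K)$. So the probability that an exposed cell lies in no strip disjoint from $P$ is at most
$$\exp\big(-t\,n^{0.96}\,2^{-k}/(4K)\big)=\exp(-\Omega(n^{0.01})).$$
By Markov's inequality we can fix the stars so that $\Sigma=O(n^{-0.1}B_0)$ and at most $\Delta$ exposed cells lie in no such strip. Apply Lemma~\ref{lem:hash} with $\lambda=\lceil3\log n\rceil$. This takes area $\tO(n^{-0.1}B_0)$ and leaves at most $2\Delta$ exposed cells in $Q$.

\smallskip\noindent{\em Step 3: choice of ${\cal D}$.} Call a $Y$-edge {\em bad} if it joins
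\begin{itemize}
\item a shallow winning cell to a winning cell below it, or
\item a shallow losing cell to a losing cell above it, or
\item a shallow cell of $Q$ to a shallow winning cell.
\end{itemize}
There are $O(KB_0)$ edges of the first two kinds. By Step 2 there are $O(n^{0.96}B_0+k\Delta)$ of the third. By Lemma~\ref{lem:chains} we can choose ${\cal D}$ so that $O(n^{-0.04}B_0)$ bad edges lie inside lines $\{x\}\times D$.

The lines that contain a non-shallow cell of $P\cup Q$ have $O(n\Delta)$ cells in total. Consider any other line that meets $Q$. A cell of $P$ that is not its lowest winning cell is the upper end of a bad edge of the first kind on the line. If its lowest winning cell is in $P$, take any cell of $Q$ on the line. The edge to its successor is bad, of the second or third kind. So the line has no more cells of $P$ than bad edges, and (ii) follows. \qed
\end{proof}

Using only the lines $\{x\}\times D$ would cost about $\sqrt2\,B_0$ bits. We avoid this loss by cutting each product $C\times D$ into lines parallel to its longer side, up to a small error. Put $h=\lceil n^{0.01}\rceil$.

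\begin{lemma}\label{lem:classes}
The rows can be divided into classes ${\cal X}_0,\dots,{\cal X}_h$, and the columns into classes ${\cal Y}_0,\dots,{\cal Y}_h$, some possibly empty, so that the following hold.
\begin{itemize}
\item[(a)] For each $j$, a program of area $O(n^{-0.1}B_0)$ separates the winning cells with column in ${\cal Y}_j$ from the losing cells with column outside ${\cal Y}_j$. The same holds for the classes of rows.
\item[(b)] For each $(i,j)$, an extended program of area $\tO(n^{-0.04}B_0)$ separates the winning from the losing cells of ${\cal X}_i\times{\cal Y}_j$. On those losing cells, at most $L$ inputs of its main table are on.
\item[(c)] The main tables in (b) have total area at most $(1+O(n^{-0.005}))B_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take ${\cal C}$ and ${\cal D}$ from Lemma~\ref{lem:lines}. Let $w=\lceil n^{0.495}\rceil$ and choose a shift $\sigma\in\{0,\dots,w-1\}$. A chain with $s$ members has class $\min(h,\lfloor(s+\sigma)/w\rfloor)$. Rows and columns inherit the class of their chain.

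(a) By Lemma~\ref{lem:chains}, the chains through the shadow of $(x,b)$ have sizes within $2r$ of that of the chain through $b$. For a uniformly random shift, they all have the class of $b$ except with probability $O(r/w)$. Hence some shift gives
$$\sum_j\kappa({\cal Y}_j)+\sum_i\kappa({\cal X}_i)=O(B_0r/w),$$
where $\kappa({\cal X}_i)$ is defined with $X$ and $Y$ exchanged. Fix that shift and apply Lemma~\ref{lem:border}.

(b) The sets $P$ and $Q$ of Lemma~\ref{lem:sieve} lie in ${\cal X}_i\times{\cal Y}_j$. Apply to them the sieve of Lemma~\ref{lem:lines}; its conclusions persist for these smaller sets. Then apply the following $P$-stage, which gives the main table. If $i\le j$, its blocks are the lines $\{x\}\times D$ with $x$ of class $i$ and $D$ of class $j$. If $i>j$, they are the lines $C\times\{y\}$ with $C$ of class $i$ and $y$ of class $j$. The blocks cover ${\cal X}_i\times{\cal Y}_j$, so by Lemma~\ref{lem:lines}(ii) we are left with $|P|=O(n^{-0.04}B_0)$. Corollary~\ref{cor:finish} completes the sieve.

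The sets of columns of the main stage are disjoint. On a losing cell $(x,y)$ of ${\cal X}_i\times{\cal Y}_j$, Lemma~\ref{lem:sieve}, Lemma~\ref{lem:lines}(i) and (\ref{eq:near}) show that each set whose input is on contains some $b\subseteq y$ with $|y\setminus b|<r$. There are at most $n^r=L$ such $b$.

(c) A pair $(C,D)$ of classes $(i,j)$ contributes $|C|$ to the area if $i\le j$, and $|D|$ otherwise. This is at most $\min(|C|,|D|)+w$, unless $i=j=h$. A chain of class $h$ contains a set of size $k/2-\Omega(n^{0.505})$. By Hoeffding's inequality there are at most $2^k\exp(-\Omega(n^{0.01}))$ such chains, so the case $i=j=h$ contributes $O(\Delta)$. As both chains are symmetric, $C\times D$ contains exactly $\min(|C|,|D|)$ coalitions of size $k$. Hence these minima add up to $B_0$. The total area is therefore at most
$$B_0+w\binom{k}{\lfloor k/2\rfloor}^2+O(\Delta)=(1+O(w/\sqrt n))B_0,$$
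as required. \qed
\end{proof}

\section{Expressiveness}\label{sec:expr}

We return to a simple game $\Gamma=(N,\cW)$ with $n$ players. Given a set $J$ of $m$ players and $e\subseteq J$, let $\Gamma_{J,e}$ be the game on the other $2k$ players in which $v$ wins when $v\cup e\in\cW$. We want these $2^m$ games to share their agents. The natural controls $[v\cap J=e]$ are not monotone, but for a suitable $J$ they have cheap monotone substitutes.

\begin{lemma}\label{lem:select}
There are a set $J$ of $m$ players and a circuit with $\tO(n^{-0.05}\sqrt B)$ gates that computes {\em selectors} $s_e$, for $e\subseteq J$, with the following properties. On a winning coalition $u$, the selector $s_{u\cap J}$ is on. On a losing coalition $z$, every $s_e$ with $e\ne z\cap J$ is off.
\end{lemma}

\begin{proof}
Fix a set $Y$ of $k$ players, and disjoint sets $J_1,\dots,J_r\subseteq N\setminus Y$ of $m$ players each. We apply Section~\ref{sec:sep} to the games $\Gamma_{J_i,e}$, with $X=N\setminus(Y\cup J_i)$. For each $i$, every coalition of $\Gamma$ is a cell of exactly one of these games, and its $Y$-shadow does not depend on $i$. By Lemma~\ref{lem:sample}, $O(B)$ coalitions are $Y$-shallow.

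For $p\in Y$, let $\kappa_p$ count the $Y$-shallow losing coalitions that omit $p$ and still lose when $p$ is added. Each coalition is counted at most $K$ times. Let $J$ consist of the $m$ players of $Y$ with the smallest counts, so that $\kappa_p=O(KB/k)=O(n^{-0.3}B)$ for $p\in J$. Apply Lemma~\ref{lem:border} to the set ${\cal Y}$ of columns that omit $p$. For fixed $i$, the values $\kappa({\cal Y})$ in the games $\Gamma_{J_i,e}$ add up to $\kappa_p$. We obtain programs $\Pi_{p,i,e}$ that separate, in $\Gamma_{J_i,e}$, the winning coalitions without $p$ from the losing coalitions with $p$. For fixed $p\in J$ and $i$, their total area is $O(n^{-0.1}B)$.

These programs need controls of their own. Let $H=J_1\cup\dots\cup J_r$. There are at most $3^{|H|}$ intervals of dimension $r$ in $\cP(H)$, each with $2^r$ members. A greedy choice gives a family ${\cal H}\subseteq\cP(H)$ of size $O(|H|2^{|H|-r})$ that meets all of them. For $c\subseteq H$ define
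$$\phi_c(v)=[c\subseteq v]\wedge\bigwedge_{c'\in{\cal H},\ c'\supseteq c}[(v\setminus H)\cup c'\in\cW].$$
By Lemma~\ref{lem:split}, these signals take $O(2^{|H|}+\sqrt{|H|2^{n-r}})=\tO(2^{n/2}/n)$ gates in all. On a winning $u$, the signal $\phi_{u\cap H}$ is on. If $\phi_c$ is on for a losing $z$, then $c\subseteq z$ and $|(z\cap H)\setminus c|<r$. Indeed, otherwise some $c'\in{\cal H}$ lies between $c$ and $z\cap H$, and a subset of $z$ wins. In particular $c\cap J_i=z\cap J_i$ for some $i$.

For $p\in J$, $1\le i\le r$ and $0\le d\le m$, merge by Lemma~\ref{lem:share}(a) the programs $\Pi_{p,i,e}$ with $|e|=d$. As the control of $\Pi_{p,i,e}$ use the disjunction of the $\phi_c$ with $c\cap J_i=e$. Call the output $\mu_{p,i,d}$, and put
$$\nu_p=\bigvee_{c\subseteq H}\Big(\phi_c\wedge\bigwedge_{i=1}^r\mu_{p,i,|c\cap J_i|}\Big).$$
If $u$ wins and $p\notin u$, the term $c=u\cap H$ is on. Suppose that $z$ loses, $p\in z$ and $\phi_c(z)=1$. Take $i$ with $c\cap J_i=z\cap J_i$, and let $d$ be the size of this set. Any active control of $\mu_{p,i,d}$ belongs to some $e\subseteq z\cap J_i$ of size $d$. So exactly the control of $e=z\cap J_i$ is on, and $\mu_{p,i,d}(z)=0$. Thus $\nu_p$ separates, in $\Gamma$, the winning coalitions without $p$ from the losing coalitions with $p$.

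The signals
$$s_e(v)=[e\subseteq v]\wedge\bigwedge_{p\in J\setminus e}\nu_p(v)$$
have the required properties. We used Lemma~\ref{lem:share} only $mr(m+1)=\tO(1)$ times, at a cost of $\tO(n^{-0.05}\sqrt B)$ gates each. The controls and the last two formulas take $2^{O(\log^4n)}$ further gates. \qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{the:main}
Every simple game with $n$ players is represented by an unweighted influence game on a directed graph with at most
$$\big(1+O(n^{-1/200})\big)\sqrt{\binom{n}{\lfloor n/2\rfloor}}$$
agents. It is also represented on an acyclic directed graph, with the bound multiplied by $\sqrt2$. Given $(N,\cW)$ or $(N,\cW^m)$, both representations can be computed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Take $J$ and the selectors $s_e$ from Lemma~\ref{lem:select}. Split $N\setminus J$ into new halves $X$ and $Y$ of size $k$, and apply Lemma~\ref{lem:classes} to each game $\Gamma_{J,e}$. A coalition $v$ has {\em type} $(e,i,j)$ if $e=v\cap J$ and, in $\Gamma_{J,e}$, its row has class $i$ and its column has class $j$.

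\smallskip\noindent{\em Selecting the type.} For each $j$, merge by Lemma~\ref{lem:share}(a) the $2^m$ programs that Lemma~\ref{lem:classes}(a) gives for the column class $j$, using the $s_e$ as controls. Call the output $\pi_j$. Define $\rho_i$ likewise for the row classes. This takes $\tO(h\,n^{-0.05}\sqrt B)=\tO(n^{-0.04}\sqrt B)$ gates. Put $s_{e,i,j}=s_e\wedge\rho_i\wedge\pi_j$. On a winning coalition, the signal of its own type is on. On a losing coalition $z$, only $s_{z\cap J}$ can be on among the $s_e$. So the signals of all types other than that of $z$ are off.

\smallskip\noindent{\em Deciding the game.} Merge by Lemma~\ref{lem:share}(b) the $2^m(h+1)^2\le2^{2m}$ extended programs of Lemma~\ref{lem:classes}(b), using the $s_{e,i,j}$ as controls. By (\ref{eq:par}), their total areas satisfy
$$A=\tO(2^mh^2n^{-0.04}B_0)=\tO(n^{-0.02}B),\qquad A^*\le(1+O(n^{-0.005}))B.$$
The core therefore has at most $(1+O(n^{-0.005}))\sqrt B$ agents, or $\sqrt2$ times that in the acyclic version. The number $a$ of agents outside the core, including the players and all the preceding circuits, is $\tO(n^{-0.01}\sqrt B)$.

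On a winning coalition, the program of its type has its control on and outputs 1, so the output is on. On a losing coalition, either no control is on or only that of its type is. In the second case at most $L$ inputs of the main table are on. In both cases the output is off and fewer than $2\Lambda$ core agents are active.

\smallskip\noindent{\em The quota.} Set $q=a+2\Lambda$, and add $q$ agents with label 1 whose only in-neighbor is the output. A winning coalition activates all of them, while a losing coalition activates fewer than $q$ agents in the whole graph. So the influence game with quota $q$ represents $\Gamma$. Since $q=\tO(n^{-0.01}\sqrt B)$, it has the stated size.

\smallskip\noindent{\em Running time.} We can extract $\cW^m$ from $\cW$ in polynomial time. If $n$ is below a fixed constant, or $|\cW^m|\le2^{n/3}$, we use a direct construction. It has a conjunction for each minimal winning coalition, their disjunction, $n$ agents activated by that disjunction, and quota $n+1$. It is acyclic, and its $|\cW^m|+2n+1$ agents are within the bound.

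Otherwise time $2^{O(n)}$ is polynomial in the input, and we can tabulate the game. All objects in the construction have size $2^{O(n)}$, and the embeddings of Lemma~\ref{lem:val} take time polynomial in their size. The hitting sets are found greedily. The multipliers, the shifts, the fields and the set $J$ are found by exhaustive search. For the two remaining random choices we use conditional expectations.

The order that defines a standard partition is fixed one position at a time. Given the positions already fixed, a pair of neighbors is mapped to a uniformly random pair of neighboring words among those consistent with these positions and with its sizes. The probability that it lies on a chain is thus obtained by counting $2^{O(k)}$ pairs. The stars are also fixed one at a time, among $2^{O(k)}$ possibilities each. As objective we take the sum of the two quantities to which Markov's inequality was applied, each divided by an upper bound on its expectation of the stated order. Since the stars are independent, its conditional expectation is a sum of $2^{O(n)}$ terms, each computable in time $2^{O(n)}$. \qed
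\end{proof}

The lower bound is the counting argument of \cite{MRS12}, with the constants kept.

\begin{theorem}\label{the:lower}
For large $n$, all but a fraction $2^{-n\sqrt B}$ of the simple games on a fixed set of $n$ players need more than $\sqrt B-n$ agents in any representation as an unweighted influence game. For acyclic graphs the same holds with $\sqrt{2B}-2n$ agents.
\end{theorem}

\begin{proof}
Every family of coalitions of size $\lfloor n/2\rfloor$ is the family of minimal winning coalitions of a simple game, so there are at least $2^B$ games. A representation with at most $s$ agents can be padded to exactly $s$ with isolated agents of label 1. We may assume that the players are the first $n$ agents and that no label exceeds $s$. For $s\le\sqrt{2B}$ and large $n$ we have $\log(s+2)\le n/2$. So the number of games represented is at most
$$2^{s(s-1)}(s+1)^s(s+2)\le2^{s(s+n)}.$$
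For $s=\lfloor\sqrt B\rfloor-n$ this is at most $2^{B-n\sqrt B}$. There are at most $s!\,2^{s(s-1)/2}$ acyclic graphs, so for them the count is at most $2^{s(s+2n)/2}$. For $s=\lfloor\sqrt{2B}\rfloor-2n$ this is at most $2^{B-n\sqrt{2B}}$. \qed
\end{proof}

\begin{corollary}
As $n\to\infty$, the minimum number of agents of an unweighted influence game on a directed graph that represents a simple game with $n$ players is
$$(1+o(1))\Big(\frac{2}{\pi n}\Big)^{1/4}2^{n/2},$$
both in the worst case and for almost all games. For acyclic graphs it is $\sqrt2+o(1)$ times as large, in both senses.
\end{corollary}

\section{Conclusions}

We have determined the asymptotic number of agents with which unweighted influence games express all simple games, on directed graphs with or without cycles. The polynomial running time in the theorem of \cite{MRS12} is preserved. The result is asymptotic: our estimates take effect only for very large $n$, and we have not tried to optimize the error term.

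Some natural variants remain open. For undirected unweighted graphs the count in Theorem~\ref{the:lower} gives the lower bound $\sqrt{2B}-2n$, but our construction relies on the direction of the arcs. For weighted influence games our upper bound still applies, while the lower bound does not, since an arc can then store more than one bit. It would be interesting to find the right number of agents in these two models.

\end{document}
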